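# Permanent Prompt Interference: When Pass@1 Never Recovers from Pass@k Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a language model for pass@$k$ can lower its pass@1. Barakat, Chakraborty, Pahwa and Bedi traced this effect to prompt interference and proved that one exact gradient step can lose pass@1. They left open whether the loss survives stochastic, multi-step training. We first show, under a weaker form of their separation hypothesis, that training accumulates a loss bounded below independently of $k$. The one-step guarantee decays exponentially in $k$. We then determine the limit of training for linear softmax policies with one correct response per prompt, without assuming that the prompts can be solved together. For generic features and large $k$, sampled pass@$k$ ascent converges almost surely, from every initialization, to a single profile of success probabilities. As $k$ grows, this profile tends to the lexicographic max-min profile. For binary logistic policies no genericity is needed, and our threshold on $k$ is optimal in the worst case up to an additive logarithm. The final pass@1 is then $1-\mathcal D(\mathcal C)/2+O(1/k)$, where $\mathcal D(\mathcal C)$ is the mass of the prompts that occur in nonnegative null vectors of the interference kernel.

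## 1 Introduction

**Pass@$k$ training.** With a verifier, a model may submit $k$ answers and needs only one to be right. Policy gradient methods can optimize this criterion directly, sometimes at a cost in single-attempt accuracy [2, 3].

**The one-step theory.** Barakat et al. [1] explain the cost. The pass@$k$ gradient favors hard prompts, whose gradients may oppose the average pass@1 gradient. If the opposing prompts are uniformly harder than the rest and $k$ exceeds a threshold $k^\star$, one small exact step raises pass@$k$ and lowers pass@1 [1, Propositions 4.5 and 4.6].

**What one step leaves undecided.** The weights and the gradients change during training, so an early loss might later be repaid. This is the first limitation listed in [1, Appendix B]. It matters because a temporary loss calls for more training, while a permanent loss calls for a different objective.

**Open question.**

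> *Where does pass@1 end up under pass@$k$ training, and which property of the prompts decides whether it recovers?*

**Our key insight.** The outcome depends on whether the directions that help different prompts can cancel with nonnegative weights. For large $k$, training never abandons a prompt. Prompts outside every cancellation are eventually solved. Among the others, training protects the weakest first, whatever their mass.

Our contributions are the following.

- **A loss that does not vanish with $k$.** For the general smooth policies of [1], we prove a multi-step loss independent of $k$, with exact or sampled gradients (Theorem 4.1).
- **The limit of training.** For linear softmax policies, we prove almost sure convergence to the pass@$k$ optimum from every initialization, although the objective is not concave (Theorem 4.3).
- **A criterion for permanence.** We identify the final loss. In the binary case this gives a necessary and sufficient condition for permanent degradation at large $k$ (Corollary 4.4).
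- **Sharpness.** We give lower bounds for the threshold and the error term. We also show that initial gradient conflict is neither necessary nor sufficient for a permanent loss (Section 5).

**Relation to long-run analyses.** He et al. [4] prove almost sure convergence for prompts that can be solved together with a sufficient margin. There pass@1 tends to one. Ji and Telgarsky [5] treat nonseparable data for convex losses. Our setting is both nonseparable and nonconcave. Appendix A gives a fuller comparison.

## 2 Preliminaries

**Pass@$k$ objective.** Prompts are drawn from $\mathcal D$ and responses from $\pi_\theta(\cdot|x)$, with $\theta\in\mathbb R^d$. A binary reward $r(x,y)$ has mean $p_\theta(x)$. With $f_k(p)=1-(1-p)^k$ and $w_{k,\theta}(x)=k(1-p_\theta(x))^{k-1}$,
$$J_k(\theta)=\mathbb E[f_k(p_\theta(x))],\qquad \nabla J_k(\theta)=\mathbb E[w_{k,\theta}(x)\nabla p_\theta(x)].$$
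Following [1], the interference kernel is $\kappa_\theta(x,x')=\langle\nabla p_\theta(x),\nabla p_\theta(x')\rangle$ and the agreement score is $a_\theta(x)=\langle\nabla p_\theta(x),\nabla J_1(\theta)\rangle$. Thus
$$\langle\nabla J_k(\theta),\nabla J_1(\theta)\rangle=\mathbb E[w_{k,\theta}(x)a_\theta(x)].\tag{1}$$
We keep their regularity assumption throughout.

**Assumption 2.1.** For all $x$ and $\theta$, $\mathbb E_y\|\nabla\log\pi_\theta(y|x)\|^2\le G^2$ and $\mathbb E_y\|\nabla^2\log\pi_\theta(y|x)\|\le F$.

By [1, Lemma F.1 and its proof], $\|\nabla^2p_\theta(x)\|\le L:=G^2+F$, and $\nabla J_k$ is Lipschitz with constant $L_k:=k^2G^2+kF$.

**Training runs.** A *run* is a sequence
$$\theta_{t+1}=\theta_t+\eta_t(\nabla J_k(\theta_t)+\xi_t)$$
with deterministic steps $0<\eta_t\le1/L_k$ and $\sum_t\eta_t=\infty$, of one of two kinds.

- An *exact* run has $\xi_t=0$ and a constant step. We set $\nu=0$.
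- A *sampled* run has martingale differences $\xi_t$ with conditional second moments at most $V$, and $\sum_t\eta_t^2<\infty$. We set $\nu=V\sum_t\eta_t^2$.

For example, the estimator $\max_i r(x,y_i)\sum_{i\le k}\nabla\log\pi_\theta(y_i|x)$ gives a sampled run with $V=kG^2$. In every run, almost surely,
$$J_k(\theta_t)\text{ converges},\qquad\nabla J_k(\theta_t)\to0,\qquad\textstyle\sum_t\eta_t\xi_t\text{ converges}.\tag{2}$$
For exact runs, this follows from $J_k(\theta_{t+1})\ge J_k(\theta_t)+\frac\eta2\|\nabla J_k(\theta_t)\|^2$. For sampled runs, [6, Proposition 3] gives the first two claims for any bounded objective with Lipschitz gradient. The third is $L^2$ martingale convergence.

## 3 Irreducible Prompt Interference

**Linear softmax model.** Our long-run results concern finitely many prompts, with masses $\mu_x>0$ and $\mu=\min_x\mu_x$. Their success probabilities have the form
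$$p_\theta(x)=\Big(1+\sum_{j\in E_x}b_je^{-s_j}\Big)^{-1},\qquad s_j=\langle z_j,\theta\rangle,\quad b_j>0,\quad\|z_j\|\le1.\tag{3}$$
The sets $E_x$ are finite, nonempty and disjoint. We call their elements *comparisons*. The norm bound only fixes the scale of $\theta$.

This covers autoregressive policies whose next-token law is proportional to $\pi_{\rm ref}(a|x,\text{prefix})e^{\langle\theta,\phi(x,\text{prefix},a)\rangle}$, with a finite vocabulary, bounded length, $\pi_{\rm ref}>0$ and one correct response per prompt. Indeed, the reciprocal probability of each correct token is one plus a sum of exponentials, and multiplying these out gives (3). Each $z_j$ is a nonempty sum of feature differences between a correct and an incorrect token.

The *binary case* is $|E_x|=1$ and $b_j=1$. Then $p_\theta(x)=\sigma(\langle z_x,\theta\rangle)$, where $\sigma$ is the logistic function. This is the policy class of the running example in [1].

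**Definition 3.1 (Cancellation and core).** A *cancellation* is a nonzero vector $c\ge0$, indexed by comparisons, with $\sum_jc_jz_j=0$. A prompt $x$ *takes part* in $c$ if $c_j>0$ for some $j\in E_x$. The *core* $\mathcal C$ is the set of prompts that take part in some cancellation.

In the binary case, $\nabla p_\theta(x)$ is a positive multiple of $z_x$. The core is therefore the union of the supports of the nonnegative null vectors of the matrix $\kappa_\theta$, at any $\theta$.

The *margin* $\gamma\in(0,1]$ is the smallest positive value of $\operatorname{dist}(0,\operatorname{conv}\{z_j:j\in A\})$ over nonempty sets $A$ of comparisons. We set $\gamma=1$ if all $z_j$ vanish.

Let $\mathcal P$ be the closure of the set of *profiles* $(p_\theta(x))_x$, and evaluate $J_k$ on profiles by the same formula as before. A *leximin* profile maximizes the smallest entry, then the second smallest, and so on. Write $p_{\rm ref}$ for the profile at $\theta=0$. Let $k_1$ be the least $k$ with $(1-\min_xp_{\rm ref}(x))^k<\mu/3$.

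**Proposition 3.2 (Optimal profiles).** *In model (3), the following hold.*

1. *For $k\ge k_1$, $J_k$ has a unique maximizer $p^{(k)}$ on $\mathcal P$. It equals one exactly on the prompts outside $\mathcal C$.*
2. *$\mathcal P$ has a unique leximin profile $p^{\rm lex}$, and $p^{(k)}\to p^{\rm lex}$ as $k\to\infty$.*
3. *If $p_{\rm ref}$ is constant and the kernel at $\theta=0$ has a strictly positive null vector, then $p^{\rm lex}=p_{\rm ref}$.*
4. *In the binary case, for $k\ge k_1$,*
$$0\le J_1(p^{(k)})-\Big(1-\frac{\mathcal D(\mathcal C)}2\Big)\le\frac{\log_2(1/\mu)}{2\gamma k}.\tag{4}$$

With a uniform reference policy, part 3 gives a condition under which the limit is random guessing.

## 4 Pass@1 Along Pass@$k$ Training

### 4.1 A loss that does not vanish with $k$

This subsection needs only Assumption 2.1. The policy class and prompt distribution are otherwise arbitrary.

**Theorem 4.1 (Accumulated degradation).** *Let $0<\varepsilon<\delta<1$, $m>0$ and $q\in(0,1)$. Suppose that $a_{\theta_0}(x)\le-m$ whenever $p_{\theta_0}(x)<\delta$, and that $\mathcal D(p_{\theta_0}\le\varepsilon)\ge q$. Fix $0<\tau<(\delta-\varepsilon)/2$ and put*
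$$R=\min\Big\{\frac{2\tau}G,\frac m{4GL}\Big\},\qquad k_\tau=1+\frac{\log\frac{(1-q)G^2}{2qm}}{\log\frac{1-\varepsilon-\tau}{1-\delta+\tau}}.$$
*Take a run with $k\ge k_\tau$ and $\eta_t\le m/(3kG^2L)$. Let $T$ be the first time at which $\|\theta_T-\theta_0\|>R$. With probability at least $1-64G^4\nu/(mR)^2$, $T$ is finite and*
$$J_1(\theta_T)\le J_1(\theta_0)-\frac{mR}{12G}.$$
*In an exact run, each of the first $T$ steps strictly lowers $J_1$ and strictly raises $J_k$.*

**Comparison with the one-step bound.** The separation hypothesis of [1, Proposition 4.5] implies ours, and we need it only at $\theta_0$. Its threshold $k^\star$ is the formula for $k_\tau$ with $\tau=0$ and without the factor $2$. Hence $k_\tau<k^\star$ for small $\tau$.

The loss guaranteed by [1, Proposition 4.6], even at the best step size, is at most
$$\frac{m^2}{2G^2L}\Big(1-\frac{4m^2}{G^4}\Big)^{2k-2}\tag{5}$$
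(see Appendix C.1). This decays exponentially in $k$, whereas $mR/(12G)$ does not depend on $k$.

### 4.2 The limit of training and the threshold in $k$

We return to model (3). Training could miss $p^{(k)}$ by stopping at another stationary point. It could also drive a success probability to zero, where that prompt's gradient vanishes. We exclude both outcomes under the following condition.

**Assumption 4.2 (Nondegeneracy).** If $x$ takes part in a cancellation $c$, then every $z_j$ with $j\in E_x$ lies in $\operatorname{span}\{z_i:c_i>0\}$.

**Discussion of the assumption.** It always holds in the binary case. It also holds in the autoregressive model for Lebesgue-almost every choice of features.

To see this, write $z_j=Z\alpha_j$, where the columns of $Z$ are the token feature differences and $\alpha_j$ is a nonzero $0/1$ vector. Almost every $Z$ is injective or surjective on each of the finitely many subspaces spanned by subsets of the $\alpha_j$. A cancellation gives a nonzero vector $\sum_jc_j\alpha_j\in\ker Z$, which rules out injectivity. The vectors $z_j$ in its support therefore span $\mathbb R^d$.

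**Theorem 4.3 (Limit of pass@$k$ training).** *Consider model (3).*

1. *Under Assumption 4.2, there is a $k_0\ge k_1$, depending only on the $z_j$, $b_j$ and $\mu_x$, with the following property. For every $k\ge k_0$, every $\theta_0$ and every run,*
$$p_{\theta_t}\longrightarrow p^{(k)}\quad\text{almost surely}.$$
2. *In the binary case one can take*
$$k_0=\frac1\gamma+2\log_2\frac2\mu.$$
3. *Without Assumption 4.2, for $k\ge k_1$, the same convergence holds with probability at least $1-\frac3\mu\big(1-J_k(\theta_0)+L_k\nu/2\big)$.*

The threshold in parts 1 and 2 does not depend on the noise level or on how small the initial success probabilities are.

### 4.3 Permanent degradation of pass@1

**Corollary 4.4 (Final loss).** *In model (3), fix $\theta_0$ and let $\Delta=J_1(\theta_0)-J_1(p^{\rm lex})$. Consider exact runs, or arbitrary runs if Assumption 4.2 holds. For all large $k$, almost surely, $J_k(\theta_t)\to\sup J_k$ and the final loss*
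$$\Delta_k=J_1(\theta_0)-\lim_{t\to\infty}J_1(\theta_t)$$
*exists and is deterministic. Moreover, $\Delta_k\to\Delta$. In the binary case, for every $k\ge1/\gamma+2\log_2(2/\mu)$,*
$$\Delta=J_1(\theta_0)-1+\frac{\mathcal D(\mathcal C)}2,\qquad\Delta-\frac{\log_2(1/\mu)}{2\gamma k}\le\Delta_k\le\Delta.$$

For large $k$, pass@1 thus ends below its starting value if $\Delta>0$ and above it if $\Delta<0$. In the binary case, **the loss is permanent for all large $k$ if and only if the mass of the core exceeds twice the initial error $1-J_1(\theta_0)$.**

**Practical implications.** Within this model:

- (i) *Look for cancellations.* The core can be found by linear programming. It can be nonempty even when no two comparison vectors are opposite.
- (ii) *Do not ignore rare prompts.* The profile $p^{\rm lex}$ does not depend on the masses.
- (iii) *Do not rely on a good checkpoint.* Once $k\ge k_0$, the final profile does not depend on the initialization.

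## 5 Examples

The first three examples are binary.

**Conflict followed by recovery.** The two-prompt example of [1, Appendix C.2] has equal masses and vectors proportional to $(-1,0.1)$ and $(1,0.1)$. At its success probabilities, about $0.86$ and $0.10$, (1) is negative for every $k\ge2$. Yet the core is empty and $1/\gamma=\sqrt{101}$. Pass@1 therefore tends to one for $k\ge15$. Recovery in such separable instances is also established in [4].

**Permanent loss without initial conflict.** Take vectors $(1,0),(-1,0),(0,1)$, masses $0.98,0.01,0.01$ and initial success probabilities $0.9,0.1,0.05$. The hardest prompt has positive agreement, so (1) is positive for large $k$. The core consists of the first two prompts. Pass@1 starts at $0.8835$ and ends at $0.505+O(1/k)$.

**One rare prompt suffices.** Start with $n$ prompts and an empty core. Add a prompt of small mass $\mu$ with vector $-\frac1n\sum_xz_x$. We still have $\sup J_1\ge1-\mu$, but every prompt now lies in the core. For $k\ge k_0$, training ends with pass@1 at most $\frac12+\frac{\log_2(1/\mu)}{2\gamma k}$. The value of $k$ needed to approach chance is only logarithmic in $1/\mu$.

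**Proposition 5.1 (Sharpness).** *Say that an instance fails at $k$ if some exact run has $\lim_tJ_k(\theta_t)<\sup J_k$.*

1. *For each $\gamma\in(0,1)$, a binary instance with margin $\gamma$ and $\mu=1/2$ fails at every $2\le k<1/\gamma$. For this instance, Theorem 4.3 excludes failure at $k\ge1/\gamma+4$.*
2. *For each $k\ge2$, a binary instance with $\gamma=1/2$ and $\log(1/\mu)=O(k\log k)$ fails at $k$.*
3. *For each $\gamma\in(0,1]$ and $\mu\le1/16$, there is a binary instance in which the difference in (4) is at least an absolute positive constant times $\min\{1,\log(1/\mu)/(\gamma k)\}$.*
4. *A three-response instance violating Assumption 4.2 fails at every $k\ge2$.*

## 6 Conclusion and Future Work

Under the separation hypothesis of [1], pass@$k$ training loses an amount of pass@1 that stays bounded away from zero as $k$ grows. For linear softmax policies and large $k$, the leximin profile decides whether a loss lasts. In the binary case, that profile can be read from the interference kernel before training. It remains to treat trainable representations and multiple correct responses, and to bound the time needed to approach the limit.

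## Appendix A. Related Work

**Pass@$k$ optimization.** The kernel, the agreement score, identity (1) and the splitting of weights in Appendix C.1 come from [1]. Liu [7] studies the reverse trade-off for mixtures of shared strategies. That work uses a positive dual vector to decide whether every pass@1 gain harms some prompt.

**Long-run behavior.** The closest convergence theorem is [4, Theorem 3]. For one-token responses and a sampled pass@$k$ rule, it shows that every prompt is solved almost surely if all comparisons have a common separator of margin at least $1/(2k+1)$. It allows constant steps with sampling, and its threshold is better than ours when the core is empty. It does not apply to a nonempty core, which is the case where our convergence theorem is new. Proposition 5.1(1) shows that the leading term of the threshold then doubles, from $1/(2\gamma)$ to $1/\gamma$.

**Borrowed tools.** The split into cancelling and separable comparisons is the one used in [5] and rests on [8]. Convergence of power objectives to a lexicographic optimum is classical in approximation theory and resource allocation [9, 10], and Proposition 3.2(2) adapts that idea. Circuit decompositions are standard [11], and $1/\gamma$ is a Hoffman constant [12]. Comparing the norm of an iterate with its progress along a separator is the perceptron argument [13]. Related comparisons appear in [4, 5].

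## Appendix B. Limitations

Theorem 4.1 applies to general policies but does not exclude later recovery. Theorem 4.3 needs model (3), with finitely many prompts and no regularizer, and gives no rate in $t$. Its threshold $k_0$ is explicit only in the binary case, and $\gamma$ can be very small. Outside the binary case, Corollary 4.4 does not determine the sign of $\Delta_k$ when $\Delta=0$. We report no language model experiments.

## Appendix C. Proofs

### C.1 Proof of Theorem 4.1: Accumulated degradation

The score has mean zero, so $\nabla p_\theta(x)=\mathbb E_y[(r-\frac12)\nabla\log\pi_\theta]$. Hence $\|\nabla p_\theta(x)\|\le G/2$, $|a_\theta(x)|\le G^2/4$ and $m\le G^2/4$.

**Step 1: The angle stays obtuse.** Let $\|\theta-\theta_0\|\le R$. Then $|p_\theta-p_{\theta_0}|\le\tau$ and $|a_\theta-a_{\theta_0}|\le GLR\le m/4$. Let $W_-$ and $W_+$ be the integrals of $w_{k,\theta}$ over $\{p_{\theta_0}<\delta\}$ and its complement. They satisfy
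$$W_-\ge qk(1-\varepsilon-\tau)^{k-1},\qquad W_+\le(1-q)k(1-\delta+\tau)^{k-1}.$$
Since $k\ge k_\tau$, we get $W_+\le2mW_-/G^2\le W_-/2$. In particular, $\|\nabla J_k\|\le\frac34GW_-$. By (1),
$$\langle\nabla J_k,\nabla J_1\rangle\le-\frac{3m}4W_-+\frac{G^2}4W_+\le-\frac m4W_-\le-\frac m{3G}\|\nabla J_k\|.\tag{6}$$
The bound $-mW_-/4$ also shows that $\|\nabla J_k\|$ is bounded away from zero on this ball.

**Step 2: Summing along the run.** Put $M_t=\sum_{s<t}\eta_s\xi_s$ and $\zeta=mR/(8G^2)\le R/32$. By Doob's inequality, $\sup_t\|M_t\|\le\zeta$ with probability at least $1-\nu/\zeta^2$. We work on this event.

Let $\tilde\theta_t=\theta_t-M_t$, so that $\tilde\theta_{t+1}=\tilde\theta_t+\eta_t\nabla J_k(\theta_t)$. This step has length $\ell_t\le\eta_tkG/2\le m/(6GL)$. For $t<T$, smoothness and (6) give
$$J_1(\tilde\theta_{t+1})-J_1(\tilde\theta_t)\le\ell_t\Big(-\frac m{3G}+L\zeta+\frac{L\ell_t}2\Big)\le-\frac m{6G}\ell_t.$$
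If $T$ were infinite, then $\sum_t\ell_t=\infty$, contradicting $J_1\ge0$. So $T$ is finite and $\sum_{t<T}\ell_t\ge R-\zeta$. Therefore
$$J_1(\theta_T)-J_1(\theta_0)\le-\frac m{6G}(R-\zeta)+\frac{G\zeta}2\le-\frac{19}{192}\frac{mR}G\le-\frac{mR}{12G}.$$
In an exact run, $\tilde\theta_t=\theta_t$, so $J_1$ falls at each step before $T$. Also $J_k$ rises, because $\nabla J_k\ne0$ and $\eta\le1/L_k$. ∎

**Verification of (5).** The loss in [1, Proposition 4.6] is $\eta D-k^2G^2L\eta^2/2$, where $0<D\le m\,\mathbb E[w_{k,\theta}\mathbf 1\{a_\theta\le-m\}]$. It is at most $D^2/(2k^2G^2L)$. Cauchy–Schwarz gives $\|\nabla p_\theta\|\le G\sqrt{p_\theta}$, so $a_\theta(x)\le-m$ forces $p_\theta(x)\ge4m^2/G^4$. Thus $D\le mk(1-4m^2/G^4)^{k-1}$.

### C.2 Auxiliary lemmas for model (3)

For $j\in E_x$, define
$$u_x=\log\frac{p_\theta(x)}{1-p_\theta(x)}=-\log\sum_{i\in E_x}b_ie^{-s_i},\qquad\rho_j=b_je^{u_x-s_j},$$
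$$g(u)=\sigma(u)\sigma(-u)^k,\qquad\Lambda_x=k\mu_xg(u_x),\qquad\lambda_j=\Lambda_x\rho_j.$$
The $\rho_j$ form a probability vector on $E_x$. Differentiation gives $\nabla u_x=\sum_{j\in E_x}\rho_jz_j$ and $\nabla J_k=\sum_j\lambda_jz_j$. Moreover,
$$u_x=s_j+\log(\rho_j/b_j),\qquad\langle\nabla u_x,\theta\rangle=u_x+O(1).\tag{7}$$
The second identity follows by averaging the first against $\rho$, and is uniform in $\theta$.

We have $(\log g)'=1-(k+1)\sigma$, so each $\log\lambda_j$ is $(k+2)$-Lipschitz in $\theta$. Also, $g(u)\sim e^{-ku}$ as $u\to\infty$ and $g(u)\sim e^u$ as $u\to-\infty$.

For a set $I$ of prompts, put
$$E_I=\bigcup_{x\in I}E_x,\qquad S_I=\operatorname{span}\{z_j:j\in E_I\},\qquad J_k^I=\sum_{x\in I}\mu_xf_k(p_\theta(x)).$$
The function $J_k^I$ depends only on the orthogonal projection $\Pi_I\theta$ onto $S_I$.

**Lemma C.1 (Concave region).** *The set $K_I=\{\theta:p_\theta(x)>1/(k+1)\text{ for all }x\in I\}$ is convex. The function $J_k^I$ is concave on $K_I$ and strictly concave on $K_I\cap S_I$. Any profile with $J_k\ge1-\mu/3$ has all entries above $1/(k+1)$.*

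*Proof.* Each $u_x$ is concave, so $K_I$ is convex. The second derivative of $J_k^I$ along $h$ is
$$\sum_{x\in I}\Lambda_x\Big[\big(1-(k+1)p_\theta(x)\big)\langle\nabla u_x,h\rangle^2-\operatorname{Var}_{j\sim\rho}\langle z_j,h\rangle\Big].$$
On $K_I$ this is nonpositive, and it vanishes only if $h\perp S_I$. Finally, an entry at most $1/(k+1)$ contributes at least $\mu(k/(k+1))^k>\mu/3$ to $1-J_k$. ∎

A *circuit* is a cancellation with inclusion-minimal support.

**Lemma C.2 (Circuits).** *A cancellation with $n$ nonzero entries is a sum of at most $n$ circuits. If $c$ is a circuit and $c_i>0$, then $c_i\ge\gamma\sum_{j\ne i}c_j$.*

*Proof.* Choose a circuit inside the support and subtract the largest multiple that preserves nonnegativity. The support shrinks, and induction gives the first claim.

For the second, the support of $c$ with $i$ removed carries no cancellation. The convex hull of its vectors therefore omits zero, and $c_i\ge\|c_iz_i\|=\|\sum_{j\ne i}c_jz_j\|\ge\gamma\sum_{j\ne i}c_j$. ∎

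Call $I$ *balanced* if it is empty or some cancellation has support exactly $E_I$. Unions of balanced sets are balanced. If $I$ is balanced, every vector of $S_I$ is a positive combination of the $z_j$ with $j\in E_I$: add a large multiple of the cancellation to any representation.

**Lemma C.3 (Balanced sets).** *Under Assumption 4.2, the set $I$ of prompts taking part in a cancellation $c$ is balanced, and $S_I=\operatorname{span}\{z_j:c_j>0\}$.*

*Proof.* The equality of spans is the assumption. Hence $\sum_{j\in E_I}z_j=\sum_j\alpha_jz_j$ for some $\alpha$ supported where $c>0$. For large $M$, the vector $\mathbf 1_{E_I}-\alpha+Mc$ is a cancellation with support $E_I$. ∎

### C.3 Proof of Proposition 3.2: Optimal profiles

Let $E^\circ$ be the union of the supports of all cancellations, and let $S=\operatorname{span}\{z_j:j\in E^\circ\}$. Define $\bar p_\theta\ge p_\theta$ by keeping in (3) only the terms from $E^\circ$. This profile depends only on the projection of $\theta$ onto $S$. It equals one off the core and has the form (3) on the core.

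Tucker's theorem [8] states that there exist $v$ and $c\ge0$ with $\sum_jc_jz_j=0$, $\langle z_j,v\rangle\ge0$ and $c_j+\langle z_j,v\rangle>0$ for every $j$. Thus $\langle z_j,v\rangle>0$ off $E^\circ$. Pairing $v$ with cancellations shows that $\langle z_j,v\rangle=0$ on $E^\circ$. Consequently $\bar p_\theta=\lim_{M\to\infty}p_{\theta+Mv}\in\mathcal P$.

If $E^\circ$ is nonempty, some cancellation is positive on all of it. Every nonzero $\theta\in S$ therefore has $\min_{E^\circ}s_j<0$. By homogeneity, $\min_x\bar p_\theta(x)\to0$ as $\|\theta\|\to\infty$ in $S$. So the sets $\{\theta\in S:\min_x\bar p_\theta(x)\ge a\}$ are compact for $a>0$. It follows that
$$\text{every positive }p\in\mathcal P\text{ satisfies }p\le\bar p_\theta\text{ for some }\theta\in S.\tag{8}$$

**Part 1.** A maximizer on the compact set $\mathcal P$ has value at least $J_k(p_{\rm ref})>1-\mu/3$. Its entries thus exceed $1/(k+1)$. By (8), it equals $\bar p_\theta$ for some $\theta\in S$. Lemma C.1, applied to $\bar p$ on the core, shows that this $\theta$ is unique. Call it $\theta^{(k)}$.

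**Part 2.** Optimality gives $1-p^{(k)}(x)\le\mu^{-1/k}(1-\min p_{\rm ref})$, so the sequence $\theta^{(k)}$ is bounded. Let $\theta^*$ be a limit point. Suppose that, for some nonzero $h\in S$, the profile $\bar p_{\theta^*+h}$ is at least as good as $\bar p_{\theta^*}$ in the leximin order.

Let $A\ne\emptyset$ be the set of prompts having some $j\in E_x\cap E^\circ$ with $\langle z_j,h\rangle\ne0$. Moving along $h$ changes no other prompt. The leximin comparison therefore gives
$$\min_A\bar p_{\theta^*+h}\ge a:=\min_A\bar p_{\theta^*}.$$
For $x\in A$, the function $\log\bar p_\theta(x)$ is strictly concave along $h$. Hence $\min_A\bar p_{\theta^*+h/2}>a+2\epsilon$ for some $\epsilon>0$. For large $k$ along the subsequence,
$$\sum_{x\in A}\mu_x(1-\bar p_{\theta^{(k)}+h/2}(x))^k\le(1-a-2\epsilon)^k<\mu(1-a-\epsilon)^k\le\sum_{x\in A}\mu_x(1-\bar p_{\theta^{(k)}}(x))^k.$$
This contradicts optimality. So $\theta^*$ is the unique leximin parameter in $S$, and the whole sequence converges to it. By (8), $\bar p_{\theta^*}$ is the unique leximin profile in $\mathcal P$.

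**Part 3.** Let $c>0$ be the null vector. The concave function $\sum_xc_x\log p_\theta(x)$ is stationary at zero, so it is maximal there. Every profile in $\mathcal P$ other than $p_{\rm ref}$ therefore has an entry below the constant $p_{\rm ref}$.

**Part 4.** Comparison with $\bar p_0$ gives
$$\sum_{x\in\mathcal C}\mu_x(1-p^{(k)}(x))^k\le\mathcal D(\mathcal C)2^{-k}.$$
Jensen's inequality yields the lower bound in (4).

Put $\beta=\log_2(1/\mu)/k<1$. The same display gives $1-p^{(k)}(x)\le2^\beta/2\le(1+\beta)/2$. Thus $s_x\ge-U$ on the core at $\theta^{(k)}$, where $\sigma(U)=(1+\beta)/2$. Each core prompt $x$ lies in a circuit $c$, and Lemma C.2 gives
$$c_xs_x=-\sum_{j\ne x}c_js_j\le Uc_x/\gamma.$$
Since $\sigma$ is concave on $[0,\infty)$, we obtain $p^{(k)}(x)-\frac12\le(\sigma(U)-\frac12)/\gamma=\beta/(2\gamma)$. ∎

### C.4 Uniqueness of stationary points

**Lemma C.4.** *Let Assumption 4.2 hold. For all large $k$ and every balanced $I$, the function $J_k^I$ has at most one stationary point in $S_I$. In the binary case, $k\ge1/\gamma+2\log_2(2/\mu)$ suffices.*

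*Proof.* By Lemma C.1, it is enough to show that every stationary point lies in $K_I$.

**Binary case.** Suppose that a stationary point has $u_x=-U$ for some $x\in I$, with $U\ge\log k>0$. The weights $(\lambda_j)_{j\in I}$ form a cancellation with at most $1/\mu$ entries. By Lemma C.2, there is a circuit $c\le\lambda$ with $c_x\ge\mu\lambda_x$.

Since $\sum_{j\ne x}c_ju_j=c_xU$, the same lemma gives an $x'$ in the circuit with $u_{x'}\ge\gamma U$. It also gives $\lambda_{x'}\ge c_{x'}\ge\gamma c_x\ge\gamma\mu\lambda_x$. As $g$ decreases on $[0,\infty)$,
$$g(\gamma U)/g(-U)\ge\gamma\mu^2.\tag{9}$$

Put $H=1/\gamma$ and $\beta=\sigma(-\gamma U)\le\frac12$, so that $e^U=((1-\beta)/\beta)^H$. Since $\sigma(U)\ge k/(k+1)$, we have $g(-U)=e^{-U}\sigma(U)^{k+1}\ge e^{-U}/4$. Therefore
$$\frac{g(\gamma U)}{g(-U)}\le4\beta^{k-H}(1-\beta)^{H+1}\le8\cdot2^{-(k-H)}\beta e^{-H\beta}\le8\cdot\frac{\mu^2}4\cdot\frac\gamma e<\gamma\mu^2.$$
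This contradicts (9).

**General case.** Any bounded set lies in $K_I$ for large $k$, and there are finitely many sets $I$. It thus suffices to exclude a sequence of stationary points in $S_I$ along which $k\to\infty$ and $\|\theta\|\to\infty$.

Pass to a subsequence on which every $s_j$ converges in $[-\infty,\infty]$. Let $I'$ be the largest balanced subset of $I$ for which all $s_j$ with $j\in E_{I'}$ stay bounded. Then $I'\ne I$. Normalize the weights $\lambda_j$ on $E_{I\setminus I'}$ to sum to one, and pass to a limit $c$.

Stationarity gives $\sum_jc_jz_j\in S_{I'}$. Hence $\sum_jc_js_j=O(1)$, and $c$ extends to a cancellation by adding positive weights on $E_{I'}$. If all $s_j$ on the support of $c$ were bounded, Lemma C.3 would give a larger balanced subset of $I$ with bounded $s_j$. So one of them diverges.

Because $\sum_jc_js_j=O(1)$, some $j$ in the support has $s_j=-U\to-\infty$. Along a further subsequence, some $i$ in the support has $s_i\ge c_jU-O(1)$. Let $x$ and $x'$ be the prompts of $j$ and $i$.

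Since $c_i,c_j>0$, the quantities $\rho_i$, $\rho_j$ and $\Lambda_{x'}/\Lambda_x$ are bounded away from zero. By (7), $u_x=-U+O(1)$ and $u_{x'}\ge c_jU-O(1)$, with constants independent of $k$. But then
$$g(u_{x'})/g(u_x)\le2^{k+1}e^{|u_x|-ku_{x'}}\to0,$$
because both $k$ and $U$ tend to infinity. This contradicts the lower bound on $\Lambda_{x'}/\Lambda_x$. ∎

### C.5 Proof of Theorem 4.3, parts 1 and 2: Every initialization

Fix $k\ge k_1$ such that $k>1/\gamma$ and the conclusion of Lemma C.4 holds. In the binary case, the stated threshold ensures all three conditions. Fix a sample path satisfying (2). Constants below may depend on $k$ and on this path.

**Step 1: The profile converges.** Take a subsequence on which $p_{\theta_t}$ and all $\rho_j$ converge. Let $I$ be the set of prompts whose limit lies in $(0,1)$. Since $\nabla J_k(\theta_t)\to0$, the limit of $\lambda$ is zero or a cancellation, and exactly the prompts of $I$ take part in it. By Lemma C.3, $I$ is balanced.

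By (7), $s_j$ has a finite limit for each $j$ in the support of this cancellation. These $z_j$ span $S_I$, so $\Pi_I\theta_t$ converges along the subsequence. Its limit $\theta_I$ is stationary for $J_k^I$. By Lemma C.4, it is determined by $I$.

The profiles therefore have finitely many limit points. Their increments tend to zero by (2), so they converge. Let $P$, $N$ and $I$ be the sets of prompts whose limits are one, zero and in $(0,1)$, respectively. The subsequence argument also shows that $\Pi_I\theta_t\to\theta_I$ along the whole sequence.

In Steps 2–6, we assume that $N\ne\emptyset$ and reach a contradiction.

**Step 2: Removing the noise and the balanced part.** Let $Q$ be the orthogonal projection onto $S_I^\perp$, and put
$$\omega_t=Q\Big(\theta_t+\sum_{s\ge t}\eta_s\xi_s\Big),\qquad\vartheta_t=\theta_I+\omega_t.$$
Then $\vartheta_t-\theta_t\to0$ and $\omega_{t+1}-\omega_t=\eta_tQ\nabla J_k(\theta_t)$. Through Step 6, all weights and log-odds are evaluated at $\vartheta_t$. Write
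$$\Lambda_P=\sum_{x\in P}\Lambda_x,\quad\Lambda_N=\sum_{x\in N}\Lambda_x,\quad\Lambda=\Lambda_P+\Lambda_N,\quad\ell=\log(1/\Lambda)\to\infty,$$
$$h_t=Q\nabla J_k(\vartheta_t)=\sum_{j\in E_{P\cup N}}\lambda_jQz_j.$$
Note that $\|h_t\|\le\Lambda$. Each $\log\lambda_j$ is Lipschitz, so $Q\nabla J_k=h_t+o(\Lambda)$ at points within $o(1)$ of $\vartheta_t$. In particular,
$$\omega_{t+1}-\omega_t=\eta_t(h_t+o(\Lambda)).\tag{10}$$
The tails of $g$ give
$$u_x=\tfrac1k\log(1/\Lambda_x)+O(1)\ \text{ on }P,\qquad u_x=-\log(1/\Lambda_x)+O(1)\ \text{ on }N.\tag{11}$$

**Step 3: A separator for the solved prompts.** We claim that some $v\perp S_I$ with $\|v\|\le1$ satisfies $\langle z_j,v\rangle\ge\gamma$ on $E_P$. If $P$ is empty, take $v=0$.

Otherwise consider the closed convex set $\mathcal K=\operatorname{conv}\{z_j:j\in E_P\}+S_I$. It omits zero, because $s_j\to\infty$ on $E_P$ by (7), while $\Pi_I\vartheta_t$ is fixed. Its point $w$ of least norm satisfies $w\perp S_I$ and $\langle z_j,w\rangle\ge\|w\|^2$ on $E_P$.

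Since $I$ is balanced, we can write
$$w=\sum_{j\in E_P}\alpha_jz_j+\sum_{j\in E_I}\beta_jz_j,$$
where $\alpha$ is a probability vector and $\beta\ge0$ has minimal support. The union of the two supports carries no cancellation. One that meets $E_P$ would put zero in $\mathcal K$, and one inside $E_I$ could be subtracted from $\beta$ to shrink its support. Hence $\|w\|\ge\gamma(1+\sum_j\beta_j)\ge\gamma$. Take $v=w/\|w\|$.

**Step 4: $\|h_t\|/\Lambda$ is eventually bounded away from zero.** Otherwise, along a subsequence, $(\lambda_j/\Lambda)_{j\in E_{P\cup N}}$ tends to a probability vector $c$ with $\sum_jc_jz_j\in S_I$. Then $\sum_jc_js_j$ is constant in $t$.

On the support of $c$, both $\rho_j$ and $\Lambda_x/\Lambda$ are bounded away from zero. By (7) and (11), on this support $s_j=\ell/k+O(1)$ for $j\in E_P$ and $s_j=-\ell+O(1)$ for $j\in E_N$. Dividing $\sum_jc_js_j$ by $\ell$ gives $c(E_P)=k\,c(E_N)$, so $c(E_N)=1/(k+1)$. Pairing with $v$ yields the contradiction
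$$0=\sum_jc_j\langle z_j,v\rangle\ge\gamma\,c(E_P)-c(E_N)=\frac{k\gamma-1}{k+1}>0.$$

**Step 5: The abandoned prompts carry little weight.** The mean value theorem and Step 2 give
$$J_k(\vartheta_{t+1})-J_k(\vartheta_t)=\eta_t\big(\|h_t\|^2+o(\Lambda^2)\big).$$
By Step 4, this is eventually positive. So $J_k(\vartheta_t)$ eventually lies below its limit $J_k^I(\theta_I)+\mathcal D(P)$. Equivalently,
$$\sum_{x\in N}\mu_xf_k(p_{\vartheta_t}(x))\le\sum_{x\in P}\mu_x(1-p_{\vartheta_t}(x))^k.$$
The left side is at least $\Lambda_N$, since $f_k(p)\ge kp(1-p)^k$. The right side is $(1+o(1))\Lambda_P/k$. Therefore
$$\Lambda_P/k-\Lambda_N\ge-o(\Lambda).\tag{12}$$
As $k\ge2$, we eventually have $\Lambda_P\ge\Lambda/2$.

**Step 6: A decreasing potential.** Since $a\log(1/a)$ is bounded on $(0,1]$, we have $\Lambda_x\log(1/\Lambda_x)=\Lambda_x\ell+O(\Lambda)$ on $P\cup N$. By (7) and (11),
$$\langle\omega_t,h_t\rangle=\sum_{x\in P\cup N}\Lambda_xu_x+O(\Lambda)=\ell\,(\Lambda_P/k-\Lambda_N)+O(\Lambda).$$
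Take any $x\in N$. The function $u_x$ is $1$-Lipschitz, so $\ell\le\log(1/\Lambda_x)\le\|\omega_t\|+O(1)$. Thus $\|\omega_t\|\to\infty$ and $0<\ell/\|\omega_t\|\le1+o(1)$. Together with (12), this gives
$$\frac{\langle\omega_t,h_t\rangle}{\|\omega_t\|}\le\Lambda_P/k-\Lambda_N+o(\Lambda).$$
On the other hand, Step 3 gives $\langle v,h_t\rangle\ge\gamma\Lambda_P-\Lambda_N$.

Let $\Psi_t=\|\omega_t\|-\langle v,\omega_t\rangle\ge0$. Apply (10) and the inequality
$$\|\omega+h\|\le\|\omega\|+\frac{\langle\omega,h\rangle}{\|\omega\|}+\frac{\|h\|^2}{2\|\omega\|}.$$
The two terms in $\Lambda_N$ cancel. For large $t$,
$$\Psi_{t+1}-\Psi_t\le-\eta_t\big[(\gamma-1/k)\Lambda_P-o(\Lambda)\big]\le-\tfrac14(\gamma-1/k)\,\eta_t\Lambda.$$
Hence $\sum_t\eta_t\Lambda<\infty$. By (10), $\omega_t$ converges, which contradicts $\|\omega_t\|\to\infty$. We conclude that $N=\emptyset$.

**Step 7: Identifying the limit.** By (7), all $s_j(\theta_t)$ are now bounded below, and those on $E_P$ tend to infinity. No prompt of $P$ can therefore take part in a cancellation. Since $I$ is balanced, it follows that $I=\mathcal C$, $E_I=E^\circ$ and $S_I=S$.

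The point $\theta^{(k)}$ from Appendix C.3 is stationary for $J_k^I$, so Lemma C.4 gives $\theta_I=\theta^{(k)}$. The limiting profile is $p^{(k)}$. ∎

### C.6 Proofs of Theorem 4.3, part 3, and Corollary 4.4

By smoothness and $\eta_t\le1/L_k$, the process
$$X_t=1-J_k(\theta_t)+\tfrac12L_kV\sum_{s\ge t}\eta_s^2$$
is a nonnegative supermartingale. For exact runs the last term is omitted. The maximal inequality gives $\sup_tX_t<\mu/3$ with probability at least $1-3X_0/\mu$. On this event, every iterate lies in the concave region of Lemma C.1 for the full prompt set.

Suppose that some $\theta'$ has $J_k(\theta')>\lim_tJ_k(\theta_t)$. Then $\theta'$ lies in the same region. By concavity, $\langle\nabla J_k(\theta_t),\theta'-\theta_t\rangle\ge a$ for some $a>0$ and all large $t$. With $\hat\theta_t=\theta_t+\sum_{s\ge t}\eta_s\xi_s$, property (2) gives
$$\|\hat\theta_{t+1}-\theta'\|^2\le\|\hat\theta_t-\theta'\|^2-\eta_t(2a-o(1)).$$
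This is impossible because $\sum_t\eta_t=\infty$. So every limit point of the profiles maximizes $J_k$ on $\mathcal P$, and hence equals $p^{(k)}$. This proves part 3.

For fixed $\theta_0$, we have $J_k(\theta_0)\to1$ as $k\to\infty$. Exact runs are deterministic, so part 3 shows that they converge to $p^{(k)}$ for all large $k$. Under Assumption 4.2, part 1 covers all runs. In both cases $\Delta_k=J_1(\theta_0)-J_1(p^{(k)})$, and Proposition 3.2 gives the corollary. ∎

### C.7 Proof of Proposition 5.1: Sharpness

**Part 1.** Take $d=1$, vectors $\gamma$ and $-1$, and equal masses. Then $J_k'(\theta)=\frac k2(\gamma g(\gamma\theta)-g(-\theta))$. If $k\gamma<1$, this is positive for all large $\theta$. An exact run started there tends to infinity, and $J_k\to\frac12<J_k(0)$.

**Part 2.** Take three unit vectors in the plane at mutual angles of $120^\circ$, so that $\gamma=1/2$. Let $U=\log(2k)$ and $\theta_0=2Uz_1$. The log-odds are $(2U,-U,-U)$. Choose $\mu_x$ proportional to $1/g(u_x)$, which gives $\log(1/\mu)=O(k\log k)$.

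The three weights $\lambda_x$ are equal, so $\theta_0$ is stationary. The last two success probabilities equal $1/(2k+1)$. By the formula in the proof of Lemma C.1, the second derivative orthogonal to $z_1$ is positive. The exact run thus stays at a point that is not a maximizer.

**Part 3.** Take $d=1$, vectors $1,\gamma,-\gamma$ and masses $\frac12,\frac12-\mu,\mu$. The margin is $\gamma$, and all prompts lie in the core. Stationarity at $\theta=\theta^{(k)}$ implies $\mu g(-\gamma\theta)\ge(\frac12-\mu)g(\gamma\theta)$. Since $g(-s)/g(s)=e^{(k-1)s}$,
$$\theta\ge\frac{\log(1/(4\mu))}{\gamma k}\ge\frac{\log(1/\mu)}{2\gamma k}.$$
The claim follows from $J_1(\theta)-\frac12\ge\frac12(\sigma(\theta)-\frac12)$.

**Part 4.** Take $d=1$, equal masses and all $b_j=1$. Give the first prompt the vectors $0,\frac12$ and the second the vectors $-1,-1$. The cancellation supported on the zero vector violates Assumption 4.2.

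The success probabilities are $1/(2+e^{-\theta/2})$ and $1/(1+2e^\theta)$. For fixed $k$ and large $\theta$, the first contributes a positive term of order $e^{-\theta/2}$ to $J_k'$. The second contributes a negative term of order $e^{-\theta}$. An exact run started far enough to the right tends to infinity. Its limiting value is below $\frac12$, whereas $J_k(0)=1-(2/3)^k>\frac12$. ∎
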